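\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Polar Factors of Random Matrices and the Exact Threshold of Convex Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ sign matrix with $r$ hidden row clusters and $r$ hidden column clusters, of which a few noisy entries are observed. Xu, Wu, Zhu, Hajek, Srikant and Ying showed that a nuclear norm program recovers the matrix from $O(nr\log n)$ entries, assuming a conjecture on the largest entry of the polar factor $UV^\top$ of a random sign matrix. We prove the conjecture, and more generally we find the limiting law of this entry for i.i.d.\ matrices with finite moments. For random signs it is asymptotic to $2\sqrt{1-64/(9\pi^2)}\sqrt{\log r/r}$, about half of its value for Gaussian matrices. We then determine when the program is exact, for every invertible matrix of block values and along the whole regularization path. For random block values this gives a sharp threshold $b^*nr\log n$ with an explicit constant. Finally, we give a nearly linear time algorithm that needs only $O(nr)$ entries. Thus the extra running time of the convex program does not buy a saving in data.
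\end{abstract}

\section{Introduction}

Rating tables and gene expression arrays often have rows that fall into groups and columns that do too. Usually most of the entries are missing and the rest are unreliable. One would like to know how many entries a given algorithm needs to find the groups, and whether a slower algorithm can manage with fewer.

Xu et al.~\cite{Xu} studied these questions in a model of Aditya, Dabeer and Dey~\cite{ADD}. There are $n$ users and $n$ movies, each divided into $r$ clusters of size $K$, and the ratings are determined by a random $r\times r$ sign matrix $B$. They analyzed several algorithms and found that the slower ones had better guarantees. For $K\gg\sqrt n$, their best polynomial time guarantee belongs to a convex program with a nuclear norm penalty.

That guarantee is conditional. It depends on the \emph{polar factor} $Q=U_BV_B^\top$, where $B=U_B\Sigma_BV_B^\top$ is the singular value decomposition. They proved that order $nr\max\{\log n,\,r\|Q\|_\infty^2\}$ observations suffice, and conjectured from simulations that
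\begin{equation}\label{eq:conj}
\|Q\|_\infty=\Theta\big(\sqrt{\log r/r}\big).
\end{equation}
This is the first open problem of~\cite{Xu}. Two further questions lie behind it. Does the polar factor really govern the convex program, or only its analysis? And does the convex program really need less data than fast algorithms do?

We answer all three questions.
\begin{itemize}
\item We prove \eqref{eq:conj}. For any i.i.d.\ matrix with centered entries of unit variance and finite moments, the entries of $\sqrt r\,Q$ behave, far into the tails, like those of $\frac{8}{3\pi}B$ plus independent Gaussian noise. This determines the law of $\|Q\|_\infty$.
\item We show that, for every invertible $B$, there are exactly two obstructions to the convex program. One is a penalty below an explicit critical value. The other is a user or movie whose net vote in some block is smaller than a threshold set by the corresponding entry of $Q$. Together with the first result, this gives the sharp sample complexity of the program.
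\item We give an algorithm that runs in nearly linear time and uses fewer observations, by a factor of order $\log n$, than the convex program needs under any tuning.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. The polar factor, the convex method and the fast method are treated in Sections~\ref{sec:polar}, \ref{sec:convex} and~\ref{sec:fast}. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end} lists open problems.

\section{Related Work}\label{sec:related}

\subsection{Graph clustering}
Semidefinite programs attain the exact recovery threshold of the block model with a fixed number of communities~\cite{HWX,PW}. For a growing number of clusters, Chen and Xu~\cite{CX} give conditions for the success and for the failure of a convex relaxation, up to constant factors. Vinayak, Oymak and Hassibi~\cite{VOH} give explicit conditions for nuclear norm programs on partially observed graphs. These works concern assortative structure, in which the polar factor is explicit. Here the pattern of blocks is arbitrary.

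\subsection{Biclustering}
Besides the convex method, \cite{Xu} analyzes a spectral method and compares it with the nearest-neighbor method of~\cite{BD}. Minimax estimation rates were found in~\cite{GLMZ}. Low-degree lower bounds are known for Gaussian biclustering~\cite{EGV}, for mixtures with missing entries~\cite{Even}, and for block models with many communities~\cite{CMSW}. Translated to our setting, they suggest that for $r\le\sqrt n$ efficient algorithms need $nr$ observations up to logarithmic factors.

\subsection{Incoherence and random matrices}
The quantity $\|UV^\top\|_\infty$ entered matrix completion in~\cite{CR}. Chen~\cite{Chen} showed that it can be dispensed with in noiseless completion, and gave evidence that it cannot when entries are corrupted. If $B$ is Gaussian then $Q$ is Haar distributed, and Jiang~\cite{Jiang} found the law of its largest entry. His argument relies on rotation invariance, which sign matrices lack. For Wigner matrices $W$, a fixed entry of $f(W)$ is asymptotically a multiple of the same entry of $W$ plus an independent Gaussian~\cite{PRS,ES}.

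\begin{table*}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
method & observations $m$ & runtime & remark\\
\hline
nearest neighbor \cite{BD} & $Cn^{3/2}\sqrt{\log n}$ & $O(mr)$ & sufficient\\
spectral \cite{Xu} & $Cnr^2\log^2n$ & $O(n^3)$ & sufficient\\
convex \cite{Xu} & $Cnr^2$ & polynomial & sufficient without \eqref{eq:conj}\\
\hline
convex (Theorem~\ref{thm:threshold}) & $(b^*+o(1))\,nr\log n$ & polynomial & necessary and sufficient\\
Algorithm~\ref{alg:fast} (Theorem~\ref{thm:fast}) & $Cnr$ & $O(m\log^3n)$ & sufficient\\
\hline
\end{tabular}
\caption{Exact recovery with a random block rating matrix.}
\label{tab}
\end{table*}

\section{Model and Main Results}\label{sec:model}

\subsection{Model}
The users are partitioned into clusters $C_1,\dots,C_r$ and the movies into clusters $D_1,\dots,D_r$, all of size $K=n/r$. Throughout, $K=n^{\beta+o(1)}$ for a constant $\beta\in(0,1)$. The rating matrix is given by $R_{ij}=B_{kl}$ for $i\in C_k$ and $j\in D_l$, where $B\in\{\pm1\}^{r\times r}$. We say that $B$ is \emph{random} if its entries are independent and uniform.

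Each entry of $R$ is independently flipped with a constant probability $p\in[0,1/2)$, and is then observed with probability $q$. (The erasure probability of~\cite{Xu} is $1-q$.) The observed matrix $\widehat R$ has zeros in the unobserved positions. We write
\[
m=n^2q,\qquad d=Kq=\frac{m}{nr},\qquad \theta=1-2p,\qquad \rho=\frac p{1-p}.
\]
The convex method of~\cite{Xu} solves, for a penalty $\lambda>0$,
\begin{equation}\label{eq:program}
\max_Y\ \langle\widehat R,Y\rangle-\lambda\|Y\|_*\qquad\text{subject to }Y_{ij}\in[-1,1].
\end{equation}

\subsection{Main Results}
Table~\ref{tab} compares our recovery results with earlier ones. Theorem~\ref{thm:polar} describes the polar factor in terms of the constants
\[
a=\frac8{3\pi}\approx0.849,\qquad s=\sqrt{1-a^2}\approx0.529 .
\]
Theorem~\ref{thm:convex} characterizes the exactness of \eqref{eq:program} for every invertible $B$. Theorem~\ref{thm:threshold} combines the two, and Theorem~\ref{thm:fast} concerns the fast algorithm.

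\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\circ$ are entrywise. The polar factor of a matrix is $\sum u_iv_i^\top$, summed over the singular pairs with positive singular value.

An event holds a.a.s.\ if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(r^{-A})$ for every $A$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$ we have $|X|\le r^\delta Y$ w.o.p., uniformly in all indices. The positive constants $c,C$ may depend on fixed parameters and may change from line to line.

\section{The Polar Factor}\label{sec:polar}

In this section the entries of $B$ are independent copies of a real random variable $\xi$ with mean $0$, variance $1$ and all moments finite, and $Q$ is the polar factor of $B$.

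\begin{theorem}\label{thm:polar}
Let $I,J\subset\{1,\dots,r\}$ be deterministic sets of size at most $r^{1/20}$. On an enlarged probability space there are independent standard normal variables $(Z_{kl})_{k\in I,l\in J}$, independent of $(B_{kl})_{k\in I,l\in J}$, such that w.o.p.
\[
\max_{k\in I,\,l\in J}\big|\sqrt r\,Q_{kl}-aB_{kl}-sZ_{kl}\big|\le r^{-1/6}.
\]
\end{theorem}

The coupling fails with probability smaller than any power of $r$, so it controls the extremes of the whole matrix.

\begin{corollary}\label{cor:max}
Let $\mu=\sqrt r\,\|Q\|_\infty$, and let $Z$ be standard normal and independent of $\xi$. Then
\begin{equation}\label{eq:maxlaw}
\sup_y\Big|\P(\mu\le y)-\P(|a\xi+sZ|\le y)^{r^2}\Big|\to0 .
\end{equation}
In particular, \eqref{eq:conj} holds a.a.s.\ if and only if $\xi$ is sub-Gaussian. For random signs, $\mu/\sqrt{\log r}\to2s\approx1.057$ in probability, and for every real $x$,
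\[
\P\Big(\frac{(\mu-a)^2}{s^2}\le4\log r-\log(8\pi\log r)+2x\Big)\to e^{-e^{-x}}.
\]
\end{corollary}

This proves Conjecture~1 of~\cite{Xu}. The leading constant is not universal. It equals $2s$ for every bounded $\xi$, whereas for Gaussian $\xi$ we recover the constant $2$ of~\cite{Jiang}.

{\bf Comparison to previous work}\enskip
Local laws such as that of~\cite{CMS} suggest a route to \eqref{eq:conj} that loses at least logarithmic factors. The limit theorems of~\cite{PRS,ES} have the same ``linear plus Gaussian'' form as Theorem~\ref{thm:polar}, but they concern typical fluctuations. The maximum requires joint probabilities of events that each have probability about $r^{-2}$. We obtain these by writing $Q_{kl}$ as a linear form in the $k$-th row of $B$, with coefficients independent of that row and a polynomially small error.

\section{Convex Method}\label{sec:convex}

Let $S=\widehat R\circ R$. Its entries are i.i.d.\ and independent of $B$. They equal $1$ with probability $q(1-p)$, $-1$ with probability $qp$, and $0$ otherwise. A \emph{line} is a row or a column of one of the $K\times K$ blocks $C_k\times D_l$. The \emph{vote} of a line is the sum of $S$ over it, and its \emph{margin} is
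\[
\text{vote}-\lambda B_{kl}Q_{kl}.
\]
Define the critical penalty level
\[
t_c=2\sqrt{p/(1-p)} .
\]

\begin{theorem}\label{thm:convex}
Fix $\alpha,\delta>0$ and let $q\le n^{-\alpha}$. Uniformly over invertible $B\in\{\pm1\}^{r\times r}$, the following hold a.a.s., simultaneously for all $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\lambda\le(t_c-\delta)\sqrt{nq}$, then $R$ is not a maximizer of \eqref{eq:program}.
\item[(b)] If $\lambda\ge(t_c+\delta)\sqrt{nq}$, then $R$ is a maximizer if and only if every margin is nonnegative. It is the unique maximizer if every margin is positive.
\end{enumerate}
\end{theorem}

So the polar factor is intrinsic to the program. For example, let $p>0$ and $\nu=\max_{k,l}B_{kl}Q_{kl}$, and suppose $r\nu^2\gg\log n$. When $d\gg\log n$, all votes are $(1+o(1))\theta d$. Within the range of the theorem, the best tuned program therefore has its threshold at $d=4\rho r\nu^2/\theta^2$. If $B$ has $+1$ on the diagonal and $-1$ elsewhere, then $\nu=1-2/r$ and the threshold is $K^2q\theta^2=4\rho n$.

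For random $B$, large deviations of the votes compete with those of $Q$. Their rate functions are, for $x\ge0$ and $t>0$,
\[
\Psi(x)=\sup_{u\ge0}\big\{1-(1-p)e^{-u}-pe^{u}-ux\big\},\qquad \Lambda_t(x)=\frac{x^2}{2s^2t^2}.
\]
Set
\[
b(t)=\sup_{x>0}\ \min\Big\{\frac{2(1-\beta)}{\Lambda_t(x)},\ \frac{2-\beta}{\Lambda_t(x)+\Psi(x)}\Big\},\qquad b^*=\lim_{t\downarrow t_c}b(t).
\]
The function $b(t)$ is finite and nondecreasing, and $b(t)/t^2$ is nonincreasing, so $b(t)$ is continuous. Hence $b^*=b(t_c)$ if $p>0$. If $p=0$, then $b^*=(2-\beta)/\Psi(0)=2-\beta$.

\begin{theorem}\label{thm:threshold}
Let $B$ be random and let $m=b\,nr\log n$, where $b>0$ is a constant. Fix $t>0$.
\begin{enumerate}
\item[(a)] If $t>t_c$ and $b>b(t)$, then a.a.s.\ $R$ is the unique maximizer of \eqref{eq:program} with $\lambda=t\sqrt{nq}$.
\item[(b)] If $b<b(t)$, then a.a.s.\ $R$ is not a maximizer for any $\lambda\ge t\sqrt{nq}$.
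\item[(c)] If $b>b^*$, then some deterministic $\lambda$ recovers $R$ a.a.s. If $b<b^*$, then a.a.s.\ no $\lambda>0$ does, even one chosen with knowledge of $R$ and $\widehat R$.
\end{enumerate}
\end{theorem}

{\bf Comparison to previous work}\enskip
Theorem~4 of~\cite{Xu} is a sufficient condition with an unspecified constant, for $\lambda=3\sqrt{nq}$. Its dual certificate is built from the centered observation matrix, whose norm is about $2\sqrt{nq}$. That is larger than the critical penalty for every $p<1/2$. To reach $t_c$ we reduce the weight of the correctly observed entries. To reach zero margins we add a nonnegative rank-one matrix in each block, a device used for a different relaxation in~\cite{PW}. The matching lower bound on $\lambda$ comes from a test matrix that is entrywise close to the noise but has smaller nuclear norm.

\section{Nearly Linear Time Method}\label{sec:fast}

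A few rows of a random $B$ have unusually large sums, and their users can be picked out by their total ratings. On this small set of users, power iteration converges in a bounded number of steps and separates the clusters. The clusters so found are then enough to classify everything else.

Put $j_0=\lceil2/(1-\beta)\rceil$, $T=2j_0+7$, $\theta_1=\theta/T$ and $q_1=d_1/K$, where $d_1$ is a large constant. A \emph{sample} is an observation of $R$ with $(q_1,\theta_1)$ in place of $(q,\theta)$. When $d\ge Td_1$, Lemma~\ref{lem:clone} below turns $\widehat R$ into $T$ samples that are independent given $R$.

Given a family $\cF$ of user clusters and a sample, let $u_j(F)$ be the first nonzero rating of movie $j$ by a user in $F\in\cF$, or $0$ if there is none. Let $\chi=\theta_1(1-(1-q_1)^K)$. The \emph{$\cF$-test} places two distinct movies $j,j'$ in the same cluster if
\[
\sum_{F\in\cF}u_j(F)u_{j'}(F)\ge\chi^2|\cF|-\sqrt{|\cF|}\log n .
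\]
A family of movie clusters gives a test for users in the same way.

\begin{algorithm}
\caption{Nearly Linear Time Method (no sample is used twice)}\label{alg:fast}
\begin{algorithmic}[1]
\STATE (Selection) Let $\cA$ be the set of users whose ratings in a sample sum to at least $0.98\,\theta_1d_1\sqrt{2r\log r}$.
\STATE (Power iteration) Draw $v^0\sim N(0,\Id_n)$. For $j=0,\dots,j_0$, let $w^j$ be $v^j$ with the coordinates outside $\cA$ set to zero. Take two samples $\widetilde R,\widetilde R'$ and put $v^{j+1}=\widetilde R\widetilde R'^\top w^j/(\theta_1^2d_1^2r)$.
\STATE (Splitting) Sort the numbers $\sqrt K\,v_i^{j_0+1}$ and cut the list at every gap larger than $r^{-1/4}$. Let $\cF_1$ consist of the pieces all of whose values exceed $1$.
\STATE (Completion) Let $N=\lceil\log^3n\rceil$. Use the $\cF_1$-test to find the family $\cF_2$ of clusters of $N$ random movies. Use the $\cF_2$-test to find all user clusters, and let $\cF_3$ consist of those of $N$ random users. Use the $\cF_3$-test to find all movie clusters. Estimate $B$ by a majority vote in each block.
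\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $B$ be random. There is a constant $C=C(\beta,p)$ such that, if $m\ge Cnr$, then a.a.s.\ Algorithm~\ref{alg:fast} recovers all user clusters, all movie clusters and $B$, using $O(m+nr\log^3n)$ arithmetic operations.
\end{theorem}

{\bf Comparison to previous work}\enskip
By Theorem~\ref{thm:threshold}, the convex method provably needs more data than Algorithm~\ref{alg:fast}, for every $\beta$. Theorem~\ref{thm:fast} also improves on the spectral guarantee of~\cite{Xu} in both time and data, and on the nearest-neighbor guarantee when $K\ge\sqrt n$. The use of degree differences to start a clustering algorithm is classical; see, e.g.,~\cite{ZMN}. Power iteration with fresh samples is from~\cite{FPV}, and the $\cF$-test is a form of the rule in~\cite{BD}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:polar}}

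We use two known results. First, let $x,y$ be independent vectors with i.i.d.\ entries distributed as $\xi/\sqrt r$, and let $v,M$ be independent of them. Then (see~\cite{BGK})
\begin{equation}\label{eq:lde}
x^\top v\prec\frac{\|v\|_2}{\sqrt r},\qquad x^\top Mx-\frac{\tr M}r\prec\frac{\|M\|_F}r,\qquad x^\top My\prec\frac{\|M\|_F}r .
\end{equation}
Second, Zaitsev's theorem~\cite{Zai}, combined with Strassen's theorem, gives the following. For any $\delta>0$, a sum of independent centered vectors in $\mathbb R^h$, each of norm at most $\tau$, can be coupled with a centered Gaussian vector of the same covariance so that
\begin{equation}\label{eq:zaitsev}
\P(\text{their distance exceeds }\delta)\le Ch^{5/2}\exp\big(-c\,\delta/(h^{5/2}\tau)\big),
\end{equation}
where $c,C$ are absolute constants.

Put $h=r^{1/20}$, $\eta_0=r^{-3/4}$ and $X=B/\sqrt r$. Let $X_I$ consist of the rows of $X$ in $I$, and let $X'$ consist of the other rows. For $\eta>0$ define
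\[
G=G(\eta)=\eta\,(X'^\top X'+\eta^2)^{-1},\qquad \psi=\psi(\eta)=(r\eta)^{-1/2}.
\]
Let $g=g(\eta)$ be the positive root of $g(\eta+g)=1$. Then $g\le\min\{1,1/\eta\}$ and $G^2\preceq G/\eta$. For $\eta\ge\eta_0$ we have $\psi\le r^{-1/8}$. All quantities below are w.o.p.\ Lipschitz on $[\eta_0,r]$ with a constant polynomial in $r$. So bounds proved for each $\eta$ in this interval hold for all such $\eta$ at once.

The first lemma is a local Marchenko--Pastur law. On the negative axis it has a short proof.

\begin{lemma}\label{lem:local}
For $\eta\in[\eta_0,r]$ and all $j,l$, we have $G_{jl}=g\,\delta_{jl}+O_\prec(\psi)$.
\end{lemma}
\begin{proof}
Let $y$ be the $j$-th column of $X'$, and let $W$ consist of the other columns. Put $\widetilde G=\eta(WW^\top+\eta^2)^{-1}$ and $v=\tr G/r$. Schur's formula gives $G_{jj}=1/(\eta+y^\top\widetilde Gy)$. By interlacing,
\[
|\tr\widetilde G/r-v|\le(h+1)\psi^2\le\psi .
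\]
Also $\|\widetilde G\|_F^2\le\tr\widetilde G/\eta$. So \eqref{eq:lde} gives
\[
G_{jj}=\frac1{\eta+v+\Delta_j},\qquad \Delta_j\prec\psi(1+v).
\]
In particular $\max_j|\Delta_j|\le(1+v)/10$ w.o.p. On this event $\eta+v\ge1/2$, since otherwise every $G_{jj}$, and hence their average $v$, would exceed $1$. Therefore $G_{jj}=(1+O_\prec(\psi))/(\eta+v)$. Averaging over $j$ gives
\[
(v-g)(\eta+v+g)=v(\eta+v)-1\prec\psi .
\]
As $\eta+g\ge1$, we get $v-g\prec\psi$, and then $G_{jj}-g\prec\psi$.

For $l\ne j$, Schur's formula gives $G_{jl}=-G_{jj}\,y^\top W(W^\top W+\eta^2)^{-1}e_l$. The vector multiplying $y^\top$ is independent of $y$. Its squared norm is at most $[(W^\top W+\eta^2)^{-1}]_{ll}\le G_{ll}/\eta$. So $G_{jl}\prec\psi$ by \eqref{eq:lde}.
\end{proof}

Define the symmetric matrix
\[
F=\frac2\pi\int_{\eta_0}^r g(\eta)\,G(\eta)\,d\eta ,
\]
which is independent of the rows of $B$ in $I$.

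\begin{lemma}\label{lem:linear}
For $k\in I$ and all $l$, we have $\sqrt r\,Q_{kl}=\sum_jB_{kj}F_{jl}+O_\prec(r^{-1/4})$.
\end{lemma}
\begin{proof}
We split the integral in
\[
Q=\frac2\pi\int_0^\infty X(X^\top X+\eta^2)^{-1}\,d\eta
\]
into three ranges. The range $\eta>r$ contributes at most $\|X^\top e_k\|_2/r\prec1/r$ to $Q_{kl}$.

The range $\eta<\eta_0$ contributes $\sum_i\phi(\sigma_i)u_i(k)v_i(l)$. Here $(\sigma_i,u_i,v_i)$ are the singular triples of $X$ with $\sigma_i>0$, and
\[
\phi(x)=\frac2\pi\arctan\frac{\eta_0}x\le\min\Big\{1,\frac{\eta_0}x\Big\}\le2\eta_0\int_{\eta_0}^\infty\frac{d\eta}{x^2+\eta^2}.
\]
Lemma~\ref{lem:local} with $I=\emptyset$ gives $[(X^\top X+\eta^2)^{-1}]_{ll}\prec1/\eta$ for $\eta_0\le\eta\le1$, and this entry is always at most $\eta^{-2}$. Hence $\sum_i\phi(\sigma_i)v_i(l)^2\prec\eta_0$. By transposition the same holds for $u_i(k)$. By Cauchy--Schwarz, this range contributes $O_\prec(\eta_0)$.

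For $\eta\in[\eta_0,r]$ we use $X^\top X+\eta^2=\eta G^{-1}+X_I^\top X_I$, which gives
\[
X_I(X^\top X+\eta^2)^{-1}=(\eta+X_IGX_I^\top)^{-1}X_IG .
\]
By \eqref{eq:lde}, Lemma~\ref{lem:local} and $G^2\preceq G/\eta$, all entries of $X_IG$ and of $X_IGX_I^\top-g\,\Id$ are $O_\prec(\psi)$. Since $\eta+g=1/g$ and $h\psi\le r^{-3/40}$, the inverse on the right differs from $g\,\Id$ by $O_\prec(g^2h\psi)$ in norm. So the right side equals $gX_IG$ up to $O_\prec(g^2h^{3/2}\psi^2)$ in each entry. This error integrates to $O_\prec(h^{3/2}/r)$. Multiplying the three errors by $\sqrt r$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:F}
$F_{jl}=a\,\delta_{jl}+O_\prec(r^{-1/2})$ and $(F^2)_{jl}=\delta_{jl}+O_\prec(r^{-1/4})$.
\end{lemma}
\begin{proof}
The substitution $\eta=1/g-g$ gives $\int_0^\infty g^2\,d\eta=\int_0^1(1+g^2)\,dg=4/3$. Also $\int_0^\infty g\psi\,d\eta=O(r^{-1/2})$. The first claim now follows from Lemma~\ref{lem:local}.

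For the second claim, let $G',g',\psi'$ denote the values at $\eta'$. For $\eta\ne\eta'$,
\[
GG'=\frac{\eta'G-\eta G'}{\eta'^2-\eta^2},\qquad
L(\eta,\eta'):=\frac{\eta'g-\eta g'}{\eta'^2-\eta^2}=\frac{gg'}{1-g^2g'^2}\le\frac1{\sqrt{\eta\eta'}} .
\]
Let $\omega=r^{-1/4}$. Where $|\eta-\eta'|\ge\omega\max\{\eta,\eta'\}$, Lemma~\ref{lem:local} gives
\[
(GG')_{jl}-L\,\delta_{jl}\prec\frac{\psi+\psi'}{\omega\max\{\eta,\eta'\}} .
\]
Integrated against $gg'$ over $[\eta_0,r]^2$, this is $O_\prec(r^{-1/2}/\omega)$. On the remaining strip we use $|(GG')_{jl}|\le\|Ge_j\|_2\|G'e_l\|_2\prec(\eta\eta')^{-1/2}$, so the strip contributes an error $O_\prec(\omega)$. The integral of $gg'L$ outside $[\eta_0,r]^2$ is $O(\sqrt{\eta_0})$. Finally, by the same substitution as before,
\[
\int_0^\infty\!\!\int_0^\infty gg'L\,d\eta\,d\eta'
=\int_0^1\!\!\int_0^1\frac{(1+g^2)(1+g'^2)}{1-g^2g'^2}\,dg\,dg'
=\sum_{i\ge0}\Big(\frac1{2i+1}+\frac1{2i+3}\Big)^2=\frac{\pi^2}4 .
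\]
Multiplying by $4/\pi^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
By Lemmas~\ref{lem:linear} and~\ref{lem:F}, for $k\in I$ and $l\in J$,
\[
\sqrt r\,Q_{kl}=aB_{kl}+\sum_{j\notin J}B_{kj}F_{jl}+O_\prec(r^{-1/4}).
\]
In the sum, truncate each $B_{kj}$ at $r^{1/100}$ and center it. Since all moments are finite, w.o.p.\ this changes the sum by less than any power of $r$. The same is true of the change in the variance of $B_{kj}$.

Condition on $X'$. The sums then form independent vectors in $\mathbb R^J$, one for each $k\in I$. By Lemma~\ref{lem:F}, w.o.p.\ over $X'$ their summands have norm at most $r^{-0.45}$. Their common covariance matrix $\Sigma$ satisfies
\[
\Sigma_{ll'}=(F^2)_{ll'}-\sum_{j\in J}F_{jl}F_{jl'}+O_\prec(1/r)=s^2\delta_{ll'}+O_\prec(r^{-1/4}).
\]
Apply \eqref{eq:zaitsev} with $\delta=r^{-1/4}$, independently for each $k$. Except with probability $\exp(-r^{c})$, the $k$-th vector lies within $r^{-1/4}$ of $\Sigma^{1/2}Z_k$, where the $Z_k$ are independent standard Gaussian vectors. For the exceptional $X'$, let the $Z_k$ be fresh Gaussian vectors.

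We have $\|\Sigma^{1/2}-s\,\Id\|\le\|\Sigma-s^2\,\Id\|/s\prec hr^{-1/4}=r^{-1/5}$. So each coordinate of $\Sigma^{1/2}Z_k-sZ_k$ is $O_\prec(r^{-1/5})$. The construction does not use the entries of $B$ in $I\times J$, so $Z$ is independent of them.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:max}}
Let $W=a\xi+sZ$. Shifting $u$ by $O(r^{-1/6})$ changes $\P(Z>u)$ by a factor $1+o(1)$ if $u\le\log r$. For larger $u$, both values are smaller than any power of $r$. Conditioning on $\xi$, we get for every $A$, uniformly in $y\ge1$,
\[
\P(|W|>y\pm r^{-1/6})=(1+o(1))\,\P(|W|>y)+O(r^{-A}).
\]
Fix $z>0$ and choose $y_r$ with $r^2\,\P(|W|>y_r)=z$. By Theorem~\ref{thm:polar}, for fixed $i$, any $i$ distinct entries of $\sqrt r\,Q$ all exceed $y_r$ in absolute value with probability $(1+o(1))(z/r^2)^i$. So the $i$-th factorial moment of the number of such entries tends to $z^i$. This number is therefore asymptotically Poisson, and $\P(\mu\le y_r)\to e^{-z}$. Also $\P(|W|\le y_r)^{r^2}\to e^{-z}$. Monotonicity in $y$ gives \eqref{eq:maxlaw}.

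We always have $\P(|W|>y)\ge\P(s|Z|>y)$, which gives the lower bound in \eqref{eq:conj}. By \eqref{eq:maxlaw}, the upper bound holds a.a.s.\ if and only if $W$ is sub-Gaussian. This is equivalent to $\xi$ being sub-Gaussian, because $\P(a|\xi|>y)\le2\,\P(|W|>y)$.

For random signs, $\P(|W|>a+su)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ as $u\to\infty$. When $u^2=4\log r-\log(8\pi\log r)+2x$, this is asymptotic to $e^{-x}/r^2$. The remaining claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Let $\cP$ be the orthogonal projection onto the matrices whose line sums all vanish. It acts by multiplying each block on both sides by $\Id-\mathbf 1\mathbf 1^\top/K$. So it does not increase the spectral norm, it annihilates block-constant matrices, and it commutes with entrywise multiplication by $R$.

Call a matrix $\Gamma$ a \emph{certificate} if its entries are nonnegative, its line sums equal the margins, and $\|\cP(R\circ(S-\Gamma))\|\le\lambda$. Call it \emph{strict} if the last inequality is strict.

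\begin{lemma}\label{lem:kkt}
$R$ is a maximizer of \eqref{eq:program} if and only if there is a certificate. If there is a strict certificate and all margins are positive, then $R$ is the only maximizer.
\end{lemma}
\begin{proof}
The polar factor $Q_R$ of $R$ equals $Q_{kl}/K$ on block $(k,l)$. Since $B$ is invertible, the row and column spaces of $R$ consist of all vectors that are constant on clusters. Hence
\[
\lambda\,\partial\|R\|_*=\{\lambda Q_R+W:\ W=\cP W,\ \|W\|\le\lambda\}.
\]
The matrix $R$ is optimal if and only if $\widehat R-R\circ\Gamma=R\circ(S-\Gamma)$ lies in this set for some $\Gamma\ge0$. Comparing line sums gives the first claim.

Let $Y$ be feasible, and put $E=R\circ(R-Y)\ge0$. We have $\|Y\|_*\ge\|R\|_*+\langle Q_R,Y-R\rangle+\|\cP Y\|_*$. So the objective at $R$ exceeds that at $Y$ by at least
\[
\langle\Gamma,E\rangle+(\lambda-\|W\|)\,\|\cP Y\|_* .
\]
If the certificate is strict and $Y$ is optimal, then $\cP E=0$ and $\langle\Gamma,E\rangle=0$. In each block we can then write $E_{ij}=x_i+y_j$ with $\min_ix_i=0$, and $E\ge0$ forces $y\ge0$. So $\langle\Gamma,E\rangle$ is a sum of margins weighted by the nonnegative numbers $x_i$ and $y_j$. If all margins are positive, this gives $E=0$.
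\end{proof}

Since $\sum_{k,l}B_{kl}Q_{kl}=\|B\|_*$, some block has $B_{kl}Q_{kl}>0$. If $d\le\frac12\log K$, then a.a.s.\ one of the $K$ rows of that block contains no observation. Its margin is negative for every $\lambda>0$, and the theorem follows from Lemma~\ref{lem:kkt}. From now on $d>\frac12\log K$. In particular $nq=rd\ge n^c$.

We use the following bound from~\cite[Section~4]{LvHY}, applied to the symmetric dilation. Let $M$ be an $n\times n$ matrix with independent centered entries bounded by $2$, whose variances sum to at most $v$ in each row and each column. Then for $0<\gamma\le1$ and $x>0$,
\begin{equation}\label{eq:norm}
\P\big(\|M\|\ge2(1+\gamma)\sqrt v+x\big)\le2n\,e^{-c_\gamma x^2}.
\end{equation}
Let $A$ and $A^-$ be the indicator matrices of the entries $+1$ and $-1$ of $S$, so that $S=A-A^-$.

\medskip\noindent\emph{Part (a).}
We may assume $p>0$. The matrix $N_0=\rho A-A^-$ has independent centered entries of variance $q\rho$. Put $\sigma=\sqrt{nq\rho}$, so that $t_c\sqrt{nq}=2\sigma$.

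\begin{lemma}\label{lem:test}
For every $\gamma>0$ there is a.a.s.\ a matrix $\Phi$ with $\|\Phi-R\circ N_0\|_\infty=o(1)$ and $\|\Phi\|_*\le(\frac12+\gamma)\,n\sigma$.
\end{lemma}
\begin{proof}
Let
\[
H=\frac1\sigma\begin{pmatrix}0&R\circ N_0\\(R\circ N_0)^\top&0\end{pmatrix}.
\]
By \eqref{eq:norm} and the Chernoff bound, w.o.p.\ $\|H\|\le3$, and for all $i$ we have $\sum_jH_{ij}^2=1+o(1)$ and $\sum_j|H_{ij}|=O(\sigma)$.

For complex $z$ with $|z|=5$, let $G=(H-z)^{-1}$. Let $G^{(i)}$ be the resolvent of $H$ with row and column $i$ removed. Both have norm at most $1/2$, and $|1/G_{ii}|\le10$ by Schur's formula. For $j,k\ne i$ we have the standard identities
\[
G_{ij}=-G_{ii}\sum_{k\ne i}H_{ik}G^{(i)}_{kj},\qquad G^{(i)}_{kj}=G_{kj}-\frac{G_{ki}G_{ij}}{G_{ii}} .
\]
By Bernstein's inequality, $\sum_kH_{ik}x_k\prec\|x\|_2/\sqrt n+\|x\|_\infty/\sigma$ for any $x$ independent of row $i$. The first identity thus gives $G_{ij}\prec1/\sigma$ for $i\ne j$. The second then gives $G^{(i)}_{kj}=G_{kj}+O_\prec(\sigma^{-2})$. Now separate the term $k=j$ in the first identity and apply Bernstein's inequality to the rest. Since $n^c\le\sigma\le n^{(1-\alpha)/2}$, we obtain w.o.p.
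\begin{equation}\label{eq:offdiag}
G_{ij}=-G_{ii}G_{jj}H_{ij}+O_\prec(n^{-1/2}+\sigma^{-2})=-G_{ii}G_{jj}H_{ij}+o(1/\sigma),\qquad i\ne j.
\end{equation}
By Lipschitz continuity this is uniform in $z$. It follows that
\[
1+zG_{ii}=\sum_jH_{ij}G_{ji}=-G_{ii}\sum_jH_{ij}^2G_{jj}+o(1).
\]
Let $\pi_{\rm sc}$ be the semicircle law on $[-2,2]$, and let $\mathfrak m=\int(x-z)^{-1}d\pi_{\rm sc}$. Then $|\mathfrak m|\le1/3$ and $1+z\mathfrak m=-\mathfrak m^2$. Subtracting the two equations shows that $\Delta=\max_i|G_{ii}-\mathfrak m|$ satisfies $5\Delta\le\Delta+o(1)$. So $\Delta=o(1)$.

Insert this in \eqref{eq:offdiag}, and note that $-\mathfrak m^2=\int x(x-z)^{-1}d\pi_{\rm sc}$. Cauchy's formula gives, for every fixed polynomial $f$,
\[
f(H)_{ii}=\int f\,d\pi_{\rm sc}+o(1),\qquad f(H)_{ij}=H_{ij}\int xf\,d\pi_{\rm sc}+o(1/\sigma)\quad(i\ne j).
\]
The first relation and $\|H\|\le3$ imply $\|f(H)\|_*/(2n)\to\int|f|\,d\pi_{\rm sc}$.

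Choose an odd polynomial $f$ with $\int xf\,d\pi_{\rm sc}=1$ and $\int|f|\,d\pi_{\rm sc}<\frac12+\gamma$. One is obtained by approximating a continuous odd function that has the sign of $x$ and is supported near $\pm2$. As $f$ is odd, the diagonal blocks of $f(H)$ vanish. Let $\Phi$ be the upper right block of $\sigma f(H)$.
\end{proof}

Suppose that $R$ is a maximizer for some $\lambda$, with certificate $\Gamma$. Put $N=S-\Gamma$. Then $R\circ N\in\lambda\,\partial\|R\|_*$, so
\[
N\le S,\qquad \|R\circ N\|\le\lambda,\qquad \sum_{i,j}N_{ij}=\lambda\|R\|_*\ge0 .
\]
The first and third relations give $\|N\|_1\le2\|A\|_1=O(n\sigma^2)$. Every entry of $N_0$ is at most $\rho$, so they also give
\begin{align*}
\langle N,N_0\rangle&=\rho\sum_{i,j}N_{ij}+\sum_{i,j}N_{ij}\big((N_0)_{ij}-\rho\big)
\ge\sum_{i,j}S_{ij}\big((N_0)_{ij}-\rho\big)\\
&=(1+\rho)\|A^-\|_1=(1+o(1))\,n\sigma^2 .
\end{align*}
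With $\Phi$ from Lemma~\ref{lem:test},
\[
\lambda\,(\tfrac12+\gamma)\,n\sigma\ge\langle R\circ N,\Phi\rangle\ge\langle N,N_0\rangle-o(1)\|N\|_1\ge(1-o(1))\,n\sigma^2 .
\]
The events used do not depend on $\lambda$. Taking $\gamma$ small proves (a).

\medskip\noindent\emph{Part (b).}
By Lemma~\ref{lem:kkt}, nonnegative margins are necessary. Let $t=t_c+\delta$, and first fix a deterministic $\lambda\ge t\sqrt{nq}$. We show that w.o.p., uniformly in $\lambda$, a strict certificate exists whenever all margins are nonnegative.

\emph{Construction.} Put $\kappa=(\theta-3\gamma)/(1-p)$. At $\gamma=0$ we have $p+(1-p)(1-\kappa)^2=\rho$. So we can fix $\gamma\in(0,\theta/3)$ with
\begin{equation}\label{eq:kappa}
2\sqrt{p+(1-p)(1-\kappa)^2}<t .
\end{equation}
If $\lambda>3\sqrt{nq}$, call every block \emph{heavy}. Otherwise call block $(k,l)$ heavy if $\lambda|Q_{kl}|>\gamma d$, and \emph{light} if not. The rows and columns of $Q$ are unit vectors. So in the second case each row or column of blocks contains at most $9r/(\gamma^2d)=o(r)$ heavy blocks.

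For a line, let $n_+$ and $n_-$ count its entries $+1$ and $-1$ in $S$. Then $(1-\kappa)n_+-n_-$ has mean $3\gamma d$. Call a line of a light block \emph{weak} if $(1-\kappa)n_+-n_-<\gamma d$. This has probability at most $e^{-cd}\le n^{-c'}$, also conditionally on a given entry being $+1$.

Let $A^{\rm l}$ be the restriction of $A$ to the light blocks, and let $A^{\rm w}$ be its restriction to the union of the weak lines. Put
\[
\Gamma^1=\kappa\,(A^{\rm l}-A^{\rm w})\ge0 .
\]
The \emph{residual} of a line is its margin minus its sum in $\Gamma^1$. For a weak line, or a line of a heavy block, the residual equals the margin. For any other line it is at least $(1-\kappa)n_+-n_--\gamma d\ge0$. So in a block with nonnegative margins, the vectors $u$ and $v$ of row and column residuals are nonnegative. They have the same sum $\Sigma$. On this block let
\[
\Gamma^2=uv^\top/\Sigma ,
\]
or $0$ if $\Sigma=0$. When all margins are nonnegative, $\Gamma=\Gamma^1+\Gamma^2$ is nonnegative and has the required line sums. It remains to bound the two terms of
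\begin{equation}\label{eq:split}
\cP\big(R\circ(S-\Gamma)\big)=\cP\big(R\circ(S-\kappa A^{\rm l})\big)+R\circ\cP(\kappa A^{\rm w}-\Gamma^2).
\end{equation}

\emph{First term.} The matrix $R\circ(S-\kappa A^{\rm l})$ has independent entries. Its mean is block-constant, and so is annihilated by $\cP$. The variances are at most $q(p+(1-p)(1-\kappa)^2)$ in light blocks and at most $q$ in heavy blocks. By \eqref{eq:norm} and \eqref{eq:kappa}, in both cases the first term has norm at most $\lambda-c\sqrt{nq}$ w.o.p.

\emph{Second term.} Put $\ell=\sqrt d\,\log^2n$. Call a block \emph{regular} if, in each of its lines, $n_+$ and $n_-$ are within $\ell$ of their means. W.o.p.\ all blocks are regular. Let $E_{kl}$ be block $(k,l)$ of the second term if that block is regular and has nonnegative margins, and let $E_{kl}=0$ otherwise.

A regular block can contain a weak line only if $d\le\ell/\gamma$. So in a regular block all line sums of $A^{\rm w}$ are $O(\ell)$, and hence this block of $A^{\rm w}$ has norm $O(\ell)$. It also follows that the residuals in the block differ from one another by $O(\ell)$. Let $\bar u$ be the constant vector with the same sum as $u$. Since $u\ge0$,
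\[
\|u-\bar u\|_2^2\le\|u-\bar u\|_\infty\|u-\bar u\|_1\le C\ell\,\Sigma ,
\]
and likewise for $v$. Thus the block $(u-\bar u)(v-\bar v)^\top/\Sigma$ of $\cP\Gamma^2$ has Frobenius norm $O(\ell)$, however small the margins are. We conclude that
\[
\|E_{kl}\|\le C\ell,\qquad \E\|E_{kl}\|_F^2\le C\,(Kd\,n^{-c'}+\ell^2).
\]

The matrices $E_{kl}$ are independent. Each has zero line sums, and its law is invariant under row and column permutations. Therefore $\E E_{kl}=0$, and both $\E E_{kl}E_{kl}^\top$ and $\E E_{kl}^\top E_{kl}$ equal
\[
\frac{\E\|E_{kl}\|_F^2}{K-1}\,\big(\Id-\mathbf 1\mathbf 1^\top/K\big).
\]
Apply the matrix Bernstein inequality~\cite{Tropp} to the sum of these blocks, each padded with zeros. The summands have norm at most $C\ell\le n^{-c}\sqrt{nq}$. The variance parameter is at most $Cr(dn^{-c'}+\ell^2/K)\le n^{-c}\,nq$. So the sum has norm $o(\sqrt{nq})$ w.o.p. By \eqref{eq:split}, $\Gamma$ is a strict certificate.

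\emph{All $\lambda$ at once.} The margins are affine in $\lambda$, and some of them are strictly decreasing. So the values $\lambda\ge t\sqrt{nq}$ with nonnegative margins form a compact interval, possibly empty. Each endpoint is either $t\sqrt{nq}$ or of the form $i/(B_{kl}Q_{kl})$ for an integer $|i|\le K$. This is a deterministic list of polynomial length. By a union bound, w.o.p.\ both endpoints have strict certificates. Convex combinations of these are strict certificates on the whole interval. Lemma~\ref{lem:kkt} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
A random $B$ is a.a.s.\ invertible~\cite{Kom}, so Theorem~\ref{thm:convex} applies. Here $d=b\log n$. A vote $V$ satisfies $d^{-1}\log\E e^{-uV}\to(1-p)e^{-u}+pe^u-1$. By the G\"artner--Ellis theorem, for fixed $x>0$,
\begin{equation}\label{eq:vote}
\P(V\le xd)=n^{-b\Psi(x)+o(1)} .
\end{equation}
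The function $\Psi$ is continuous on $[0,\infty)$.

At $\lambda=t\sqrt{nq}$, a line in block $(k,l)$ has margin $V-y_{kl}d$, where $y_{kl}=t\sqrt{r/d}\,B_{kl}Q_{kl}$. In Theorem~\ref{thm:polar}, the products $B_{kl}Z_{kl}$ are independent standard normal variables. So, as in the proof of Corollary~\ref{cor:max}, for fixed $x\ge0$,
\begin{equation}\label{eq:ytail}
\P(y_{kl}>x)=n^{-b\Lambda_t(x)+o(1)} .
\end{equation}
Moreover, for two distinct blocks the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, if $b\Lambda_t(x)<2(1-\beta)$, then a.a.s.
\begin{equation}\label{eq:count}
\#\{(k,l):y_{kl}>x\}=n^{2(1-\beta)-b\Lambda_t(x)+o(1)} .
\end{equation}

(a) Choose $b'\in(b(t),b)$, and define $\bar x$ by $b'\Lambda_t(\bar x)=2(1-\beta)$. By \eqref{eq:ytail}, a.a.s.\ $y_{kl}\le\bar x$ for all blocks. For $0<x\le\bar x$, the first term in the minimum defining $b(t)$ exceeds $b(t)$. Hence
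\[
\Lambda_t(x)+\Psi(x)\ge(2-\beta)/b(t)\qquad\text{on }[0,\bar x].
\]
Take a grid $0=x_0<x_1<\dots<x_L=\bar x$. Consider a line with nonpositive margin and $y_{kl}\le\bar x$. For some $i<L$ it has $V\le x_{i+1}d$, and either $i=0$ or $y_{kl}>x_i$. The votes are independent of $B$, so this has probability at most
\[
\sum_{i<L}n^{-b(\Lambda_t(x_i)+\Psi(x_{i+1}))+o(1)} .
\]
For a fine enough grid, this is at most $n^{-(2-\beta)-c}$. There are $2nr=n^{2-\beta+o(1)}$ lines. So a.a.s.\ all margins are positive, and Theorem~\ref{thm:convex}(b) applies.

(b) There is an $x>0$ with $b\Lambda_t(x)<2(1-\beta)$ and $b(\Lambda_t(x)+\Psi(x))<2-\beta$. By \eqref{eq:count}, the blocks with $y_{kl}>x$ have $n^{2-\beta-b\Lambda_t(x)+o(1)}$ rows in total. The votes of these rows are independent. By \eqref{eq:vote}, a.a.s.\ one of them is at most $xd$. That row has negative margin for every $\lambda\ge t\sqrt{nq}$.

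(c) The first claim follows from (a). Now let $b<b^*$. If $p>0$, choose $t<t_c$ with $b<b(t)$, and combine (b) with Theorem~\ref{thm:convex}(a). If $p=0$, then $b<2-\beta$. By \eqref{eq:count} with $x=0$, the blocks with $B_{kl}Q_{kl}>0$ have $n^{2-\beta+o(1)}$ rows. Each is independently unobserved with probability $n^{-b+o(1)}$. So a.a.s.\ one of them has negative margin for every $\lambda>0$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

The following lemma is a variant of the cloning procedure of~\cite{BBH}.

\begin{lemma}\label{lem:clone}
If $q\ge Tq_1$, then $\widehat R$ can be converted into $T$ samples that are independent given $R$, in constant time per observed entry.
\end{lemma}
\begin{proof}
Let $P_\pm$ be the law on $\{0,\pm1\}^T$ of $T$ independent observations, with parameters $(q_1,\theta_1)$, of an entry $\pm1$. Given an observed value $y=\pm1$, output $z\ne0$ with probability
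\[
\frac1{2q}\Big(P_+(z)+P_-(z)+\frac y\theta\big(P_+(z)-P_-(z)\big)\Big).
\]
In all other cases output $0$. These numbers are nonnegative, because
\[
\frac{|P_+-P_-|}{P_++P_-}\le\tanh(T\operatorname{artanh}\theta_1)\le T\theta_1=\theta .
\]
They sum to $(1-(1-q_1)^T)/q\le1$. The value $y$ has probability $q(1\pm\theta y)/2$ when the entry is $\pm1$. Averaging over $y$ shows that the output has law $P_\pm$.
\end{proof}

\emph{Selection.} Let $x_k=\sum_lB_{kl}/\sqrt{2r\log r}$, and put
\[
\cK^-=\{k:x_k\ge0.981\},\qquad\cK^+=\{k:x_k\ge0.979\}.
\]
The $x_k$ are independent, with $\P(x_k\ge x)=r^{-x^2+o(1)}$. So a.a.s.\ $r^{0.03}\le|\cK^-|\le|\cK^+|\le r^{0.05}$ and $\max_k|x_k|\le2$. Also, a.a.s.\ all off-diagonal entries of $BB^\top/r$ are at most $\log r/\sqrt r$ in absolute value.

The ratings of a user in $C_k$ have a sum with mean $\theta_1d_1\sqrt{2r\log r}\,x_k$ and variance at most $d_1r$. By Bernstein's inequality, the normalized sum is within $0.001$ of $x_k$, except with probability $2\exp(-c\,\theta_1^2d_1\log r)$. For large $d_1$ this is at most $n^{-2}$. Hence a.a.s.
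\[
\bigcup_{k\in\cK^-}C_k\subset\cA\subset\bigcup_{k\in\cK^+}C_k .
\]

\emph{Power iteration.} Condition on $B$ and $\cA$. For a fixed vector $w$ supported on $\cA$, let $\bar w_k=K^{-1}\sum_{i\in C_k}w_i$. One iteration maps $w$ to a vector whose mean at $i\in C_k$ is $(BB^\top\bar w/r)_k$. Put $\omega=r^{-0.4}$. Since $\bar w$ is supported on $\cK^+$, this mean is within $\omega\|\bar w\|_\infty$ of $\bar w_k$.

Let $\zeta$ be the deviation from the mean. We claim that for any fixed set $I$ of at most $K$ users, w.o.p.
\begin{equation}\label{eq:step}
\Big|\sum_{i\in I}\zeta_i\Big|\le\omega\sqrt{|I|}\,\|w\|_\infty .
\end{equation}
To prove this, take $\|w\|_\infty=1$ and put $y=\widetilde R'^\top w$. Then
\[
\theta_1^2d_1^2r\,\zeta=(\widetilde R-\E\widetilde R)\,y+(\E\widetilde R)(y-\E y).
\]
A column of $\widetilde R'$ has on average at most $d_1r^{0.05}$ nonzero entries in $\cA$, so $\|y\|_\infty\le r^{0.06}$ w.o.p. By Bernstein's inequality, the first term sums over $I$ to $O_\prec(\sqrt{|I|}\,r^{0.56})$. Each coordinate of the second term is $q_1\theta_1$ times a sum of independent bounded centered variables, of total variance at most $d_1nr^{0.05}$. So each such coordinate is $O_\prec(r^{0.525}/\sqrt K)$. This proves \eqref{eq:step}.

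Let $\pi_k=|\cA\cap C_k|/K$. Apply \eqref{eq:step} to single users and to the sets $\cA\cap C_k$. For $i\in C_k$ this gives
\[
|v_i^{j+1}-\bar w_k^j|\le2\omega\|w^j\|_\infty,\qquad
|\bar w_k^{j+1}-\pi_k\bar w_k^j|\le\omega\big(\|\bar w^j\|_\infty+\|w^j\|_\infty/\sqrt K\big).
\]
Initially, w.o.p.\ $\|w^0\|_\infty\le\log n$ and $\|\bar w^0\|_\infty\le\log n/\sqrt K$. By induction on $j\le j_0$,
\[
\|w^j\|_\infty=O\big((\omega^j+K^{-1/2})\log n\big),\qquad
\bar w^j_k=\pi_k^j\,\bar w_k^0+O(\omega\log n/\sqrt K).
\]
Since $\omega^{j_0}\le K^{-1/2}$, we conclude that for all $k$ and all $i\in C_k$,
\[
\sqrt K\,v_i^{j_0+1}=\Xi_k+O(\omega\log n),\qquad \Xi_k=\sqrt K\,\pi_k^{j_0}\,\bar w_k^0 .
\]

\emph{Splitting.} Given $B$ and $\cA$, the $\Xi_k$ are independent centered Gaussian variables. They vanish for $k\notin\cK^+$, and they are standard for $k\in\cK^-$. Call $k$ \emph{active} if $\Xi_k$ has standard deviation at least $1/\log n$. Except with probability $O(r^{0.1-1/4}\log n)$, each active $\Xi_k$ is more than $2r^{-1/4}$ away from every other $\Xi_{k'}$. Each active cluster is then exactly one piece of the sorted list. A.a.s.\ every inactive $k$ has $|\Xi_k|\le1/2$, so its users are discarded.

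Thus $\cF_1$ consists of at most $r^{0.05}$ true clusters, and it includes those indexed by
\[
\cK^0=\Big\{k\in\cK^-:\ K^{-1/2}\sum_{i\in C_k}v^0_i\ge2\Big\}.
\]
A.a.s.\ $|\cK^0|\ge r^{0.03}/100$. The set $\cK^0$ depends only on $v^0$ and the row sums of $B$. Given these, the rows of $B$ are independent and uniformly permuted, and each has $(1/2+o(1))r$ positive entries. By Hoeffding's inequality, a.a.s.\ any two columns of $B$ differ in at least $|\cK^0|/4$ of the rows in $\cK^0$.

\emph{Completion.} Let $\cF$ be a family of true user clusters. For $j\in D_l$ we have $\E u_j(C_k)=\chi B_{kl}$, and $\chi$ is bounded away from zero. Suppose that the columns of $B$ belonging to $j$ and $j'$ differ on $\Delta$ members of $\cF$. Then the test statistic has mean $\chi^2(|\cF|-2\Delta)$. By Hoeffding's inequality, it is within $\sqrt{|\cF|}\log n$ of its mean w.o.p. So the $\cF$-test is correct on all pairs, provided that
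\[
\Delta>\chi^{-2}\sqrt{|\cF|}\log n\qquad\text{for all pairs of distinct clusters.}
\]
For $\cF_1$ this holds because $\Delta\ge r^{0.03}/400$ and $\sqrt{|\cF_1|}\le r^{0.025}$. The movies and users that define $\cF_2$ and $\cF_3$ are chosen independently of $B$, and a.a.s.\ they lie in distinct clusters. So for these two families, a.a.s.\ $\Delta\ge N/4\gg\sqrt N\log n$ for all pairs. Hence all clusters are recovered. In the last sample each block contains about $d_1K$ observations, so w.o.p.\ all majority votes are correct.

\emph{Running time.} Cloning takes $O(m)$ operations, and a.a.s.\ each sample has $O(nr)$ nonzero entries. So Steps~1--3 take $O(nr)$ operations. Finding one cluster by an $\cF$-test takes $O(n|\cF|)$ operations. We find $N$ clusters with $\cF_1$, and $r$ clusters with each of $\cF_2$ and $\cF_3$. The total is $O(m+nrN)$. \qed

\section{Concluding Remarks}\label{sec:end}
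We proved the incoherence conjecture of~\cite{Xu}, found the exact threshold of the convex method, and showed that a nearly linear time algorithm needs less data. Several questions remain. Theorem~\ref{thm:convex} assumes that $B$ is invertible and that the observations are polynomially sparse. For constant $q$ the proof of Lemma~\ref{lem:test} breaks down, and the critical penalty may be different. Our negative results concern exactness of the program, so they leave open what can be achieved by rounding its solution. Finally, we do not claim that the order $nr$ in Theorem~\ref{thm:fast} is the best possible for efficient algorithms.

\end{document}
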